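# A Tuning-Free Reduction from Lexicographic ω-Regular Objectives to Lexicographic Reachability with a Quadratic Tracker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn et al. reduce the control of a finite Markov decision process (MDP) under $k$ lexicographically ordered ω-regular objectives, given as good-for-MDPs Büchi automata, to weighted reachability. Their reduction adds a tracker with $2^k-1$ states. Its correctness depends on tuning the weights and a continuation probability $\zeta$ to the unknown MDP.

We give a randomised tracker with $k(k+1)$ states whose payoffs are vectors with $k+1$ lexicographically ordered levels. For every finite MDP and every $\zeta\in(0,1)$, it returns the exact optimal probabilities, and each optimal strategy yields optimal control. The scalar theorem of Hahn et al. follows for every $\zeta$, with weights that still depend on the MDP.

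We also prove lower bounds for trackers that observe only acceptance information, pay a non-negative vector on stopping, and are correct for all finite MDPs. In this class $k+1$ levels are necessary, and our number of states is optimal within a factor of four. If the tracker may randomise only over stopping, the optimal number of states is exactly $1+k2^{k-1}$.

## 1 Introduction

Model-free reinforcement learning (RL) is used when the transition probabilities of a system are unknown. A translation from specifications to rewards should therefore be correct whatever these probabilities are.

This paper considers $k$ ω-regular objectives ranked by importance, where the vector of satisfaction probabilities is to be maximised lexicographically. Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [1] solve this problem with a tracker that records which Büchi conditions have recently occurred. Whenever the learner cashes in the record, the run stops with probability $1-\zeta$ and pays a weighted sum. Their main theorem [1, Theorem 4] states that this gives optimal control for suitable weights and for $\zeta$ sufficiently close to 1. Both conditions depend on the unknown MDP.

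Consider a robot whose first priority is to recharge infinitely often and whose second is to inspect infinitely often. It has two routes:

- The first passes a charger and an inspection point once, and ends in a hall that has only a charger. Its probability vector is $(1,0)$.
- The second leads with probability $\delta>0$ to a hall that has both, and otherwise to a hall that has only a charger. Its vector is $(1,\delta)$.

On the first route, the learner can cash in the single inspection, which is worth $1-\zeta$ for the second objective. When $\delta<1-\zeta$, it therefore chooses the wrong route under all positive weights. No fixed $\zeta$ serves every MDP.

**Our Approach.** A pointer cycles through the objectives. At each objective, the learner either passes or exhibits an accepting transition and *claims* the objective. After a claim, the tracker may decide at random to *hold* that objective, and a held objective cannot be passed. Only one objective is held at a time. The top level of the payoff rewards stopping, so the learner avoids any claim that could leave it stuck. The other $k$ levels reward claims. We prove the following for finite MDPs and good-for-MDPs automata.

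1. This tracker has $k(k+1)$ states and preserves optimal values and optimal control for every MDP and every $\zeta$ (Theorem 1).
2. The conclusion of [1, Theorem 4] holds with this tracker for every $\zeta$ (Theorem 2). Scalar weights can be avoided by running Q-learning once per level, in which case the discount factor depends on the MDP (Theorem 3).
3. In the tracker model of Section 2, correctness on all MDPs requires $k+1$ levels and $1+\lfloor (k+1)^2/4\rfloor$ states (Theorem 4).
4. If the only random event is stopping, as in [1], then $1+k2^{k-1}$ states are necessary and sufficient (Theorem 5).

**Related Work.** The closest work is [1], together with its journal version [2], which treats weighted and lexicographic preferences through a scalar reward. The stopping gadget comes from [3]. So does the observation that stopping almost surely corresponds to satisfying a Büchi condition almost surely, which is also used in [5]. A cyclic pointer is the standard way to degeneralise Büchi conditions. Etessami et al. [6] reduce multiple ω-regular objectives on a known MDP to reachability by letting the controller declare which objectives it will satisfy. The tracker of Section 4.3 is a model-free version of their idea.

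Le et al. [7] give a translation without hyperparameters from a single ω-regular objective to average rewards. Their reward machine stores the set of transitions seen so far, so its size is exponential in that of the MDP. Alur et al. [8] rule out general translations to discounted rewards, and to average-reward machines that read only labels. Wagner et al. [9] handle a recurrence objective with a constraint by first learning the end-components. Our tracker is independent of the MDP and stores nothing about its graph.

Level-by-level removal of actions is used in lexicographic RL [10, 11, 12] and in lexicographic games with a known model [13]. Section 3.6 applies this method. That lexicographic preferences over lotteries need several utility dimensions goes back to Hausner [14]; see also [15]. Lemma 5 is an argument of that kind. To our knowledge, the randomly held objective, the need for an extra level, and the bounds on the number of states are new.

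## 2 Preliminaries

**Vectors.** Let $[k]=\{1,\dots,k\}$, and let $\mathbf 1_J$ be the indicator vector of $J\subseteq[k]$. Inequalities between vectors are lexicographic unless stated otherwise. The relation $\le$ is preserved by sums, by positive scaling, and by truncation to an initial block of coordinates. If $y<z$, then $w_\varepsilon\cdot y<w_\varepsilon\cdot z$ for all small $\varepsilon>0$, where $w_\varepsilon=(1,\varepsilon,\varepsilon^2,\dots)$.

**Markov Decision Processes.** All MDPs have finitely many states and actions, an initial state, and labelled transitions. Strategies may use memory and randomisation. A strategy is *positional* if it is pure and stationary.

An *end-component* is a strongly connected set of state-action pairs that is closed under successors. Maximal end-components (MECs) are disjoint. Under every strategy, the pairs used infinitely often almost surely form an end-component. Conversely, one can stay in a given end-component and almost surely take each of its transitions infinitely often [16].

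**Büchi Automata and Products.** Let $\mathcal A_1,\dots,\mathcal A_k$ be complete Büchi automata with accepting transitions. Their product $\mathcal P$ with an MDP $\mathcal M$ has states $x=(s,q_1,\dots,q_k)$ and initial state $x_0$. An action of $\mathcal P$ consists of an action of $\mathcal M$ and, for each possible successor, a transition of each automaton on the label produced. We write $P(x'\mid x,a)$ for the transition probabilities, which are inherited from $\mathcal M$.

Let $\Gamma_i$ be the set of transitions of $\mathcal P$ that are accepting for $\mathcal A_i$. For a strategy $\nu$, let $\mathrm{Sat}_i(\nu)$ be the probability of visiting $\Gamma_i$ infinitely often.

An automaton is *good for MDPs* (GFM) if, for every MDP, the maximal probability of acceptance in the product equals the maximal probability of producing a word in its language. Every ω-regular language has a GFM Büchi automaton [4].

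**Lexicographic Reachability.** In a lexicographic reachability problem, the transitions into a target $T$ carry payoff vectors with non-negative entries. Their coordinates are called *levels*. A run that never reaches $T$ earns the zero vector. The aim is to maximise the expected payoff $\mathrm{Pay}(\sigma)$ lexicographically. A strategy is *terminating* if it reaches $T$ almost surely.

With one level this is weighted reachability, and some positional strategy is optimal from all states simultaneously [17]. The same holds with several levels. Indeed, one positional strategy is optimal for the scalarisations by $w_\varepsilon$ along a sequence $\varepsilon\to0$, and this strategy is lexicographically optimal.

**Trackers.** A *tracker* with $d$ levels has a finite set $U$ of states and an initial state $u_0$. For each $u\in U$ and $C\subseteq[k]$, it has a finite non-empty set of *moves*. A move is a finitely supported distribution on $U\cup\mathbb R_{\ge0}^d$.

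The tracker runs alongside $\mathcal P$. After a transition $t$, the learner picks a move for the current tracker state and $C=\{i: t\in\Gamma_i\}$. If the outcome is a state, the run continues. If it is a vector, the run *stops* in $T$ with that payoff. Formally, an action of the composition consists of an action of $\mathcal P$ and a move for each possible successor. The composition can be simulated without knowing $P$.

A tracker is *coin-free* if each move has at most one successor in $U$. The tracker of [1], combined with its gadget, is coin-free.

## 3 From Lexicographic Objectives to Learning in 2.5 Steps

We first reduce the objectives to lexicographic reachability and then to weighted reachability. The remaining half-step introduces discounting for Q-learning.

### 3.1 Lexicographic ω-Regular Objectives

We address the following problem.

> The input is a finite MDP $\mathcal M$ whose transition probabilities are unknown, together with GFM Büchi automata $\mathcal A_1,\dots,\mathcal A_k$. Find a strategy that lexicographically maximises $(p_1,\dots,p_k)$, where $p_i$ is the probability of producing a word accepted by $\mathcal A_i$.

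Let $p^*$ denote the optimal vector.

### 3.2 Optimal Strategies in the Product

For a state $x$ of $\mathcal P$, let $J(x)$ be the set of all $i$ such that the MEC of $x$ contains a transition of $\Gamma_i$. If $x$ lies in no MEC, let $J(x)=\emptyset$. The next lemma collects standard facts in the form we need.

**Lemma 1.** *From each state $x$, the vector $\mathrm{Sat}$ has a lexicographic maximum $v(x)$. Moreover:*

*(a) For every action $a$ at $x$, we have $\sum_{x'}P(x'\mid x,a)\,v(x')\le v(x)$.*

*(b) There is a positional strategy $\pi$ with an option to halt that, from every $x$, almost surely halts in a random state $y$ with $\mathbb E[\mathbf 1_{J(y)}]=v(x)$.*

*(c) We have $v(x_0)=p^*$.*

*Proof.* Allow the controller to halt in any state $y$ with payoff $1+w_\varepsilon\cdot\mathbf 1_{J(y)}$. Let $W$ be the value of this problem, and let $\pi_\varepsilon$ be a positional strategy that is optimal everywhere. Since $W\ge1$, this strategy can reach a halt from every state. It therefore halts almost surely.

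Under any strategy $\nu$ of $\mathcal P$ from $x$, the sequence $W(x_t)$ is a bounded supermartingale. Almost surely, the set of satisfied Büchi conditions is contained in $J(x_t)$ for all large $t$. Hence $W(x)\ge 1+w_\varepsilon\cdot\mathrm{Sat}(\nu)$.

One strategy $\pi$ occurs as $\pi_\varepsilon$ along a sequence $\varepsilon\to0$. For this strategy, $\mathbb E[\mathbf 1_{J(y)}]\ge\mathrm{Sat}(\nu)$ for every $\nu$. The bound is attained by following $\pi$ and then touring the MEC of $y$, if there is one. This proves the existence of $v$ and (b). For (a), play $a$ and continue optimally.

Part (c) is the argument of [1, Theorem 1]. A strategy of $\mathcal P$ induces a strategy of $\mathcal M$ with $p_i\ge\mathrm{Sat}_i$ for all $i$. Conversely, $p^*$ is attained by a finite-memory strategy [6, 1]. On the resulting finite Markov chain, each GFM automaton can resolve its nondeterminism without loss, and the $k$ resolutions can run side by side. ∎

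### 3.3 Outline of the Reduction

Suppose that a terminating strategy claims objective $i$ on entering $x$. The tracker may then hold $i$ for any finite number of rounds. The strategy must therefore contain a way to visit $\Gamma_i$ infinitely often.

If the strategy is also optimal for the objectives above $i$, it keeps serving them during these rounds. Hence $v_i(x)=1$. This shows that a claim never earns more than the true value of the state in which it is made.

The tracker does not have to remember the higher objectives, because the order of the payoff levels already enforces them. This is why one held index suffices.

### 3.4 From Lexicographic Büchi to Lexicographic Reachability

**Construction.** Fix any $\zeta\in(0,1)$. The tracker has states $(i,j)$, where $i\in[k]$ is the *pointer* and $j\in\{0\}\cup[k]$ is the *held index*. It starts in $(1,0)$. Its payoffs have levels $0,\dots,k$, with unit vectors $e_0,\dots,e_k$. Put
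$$\kappa_i=\frac{(1-\zeta)\zeta^{i-1}}{1-\zeta^k},$$
and let $i^+$ be the cyclic successor of $i$ in $[k]$. After a transition $t$ of $\mathcal P$, the following moves are available in $(i,j)$.

- **Wait** is always available. The tracker stays in $(i,j)$.
- **Pass** is available if $i\ne j$. With probability $1-\zeta$, the run stops with payoff $e_0$. Otherwise the tracker moves to $(i^+,j)$.
- **Claim** is available if $t\in\Gamma_i$. With probability $1-\zeta$, the run stops with payoff $e_0+e_i/\kappa_i$. If it does not stop, the tracker moves to $(i^+,i)$ with probability $1-\zeta$ and to $(i^+,j)$ with probability $\zeta$.

Let $\mathcal R$ be the composition of $\mathcal P$ with this tracker. A run of $\mathcal R$ is divided into *slots*, each of which is *closed* by a pass or a claim. An $i$-slot is a slot with pointer $i$. The *flag* of a closing is 1 for a claim and 0 for a pass. Its *state* is the state of $\mathcal P$ entered in that step.

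**Replays.** Let $\sigma$ be a terminating strategy of $\mathcal R$. A *$\sigma$-history* is a finite run from the initial state that has positive probability under $\sigma$ and has not stopped.

Let $\eta$ be a $\sigma$-history with last product state $x(\eta)$. The *replay* $\nu_\eta$ is the strategy of $\mathcal P$ from $x(\eta)$ that simulates $\sigma$ after $\eta$. It always reports to $\sigma$ that the tracker did not stop and kept its held index.

These outcomes have positive probability in $\mathcal R$, so the simulated histories are again $\sigma$-histories. Inside a slot, the tracker makes no random choices. If a slot stayed open forever with positive probability under a replay, the same would therefore happen under $\sigma$, contradicting termination. Thus *every slot closes almost surely under every replay*.

For the same reason, every slot closes almost surely in the *non-stopping process*. This is the process in which $\sigma$ is played, stops are suppressed, and the held index changes at random as usual.

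Call $\sigma$ *tight for $i$* if both of the following hold.

- **(T1)** Every action $a$ that $\sigma$ may play after a $\sigma$-history ending in $x$ satisfies $\sum_{x'}P(x'\mid x,a)\,v_i(x')=v_i(x)$.
- **(T2)** Every closing of an $i$-slot that has positive probability has flag $v_i(y)$, where $y$ is its state.

**Lemma 2.** *Let $\sigma$ be terminating and let $\eta$ be a $\sigma$-history.*

*(a) If the held index after $\eta$ is $j\neq0$, then $\mathrm{Sat}_j(\nu_\eta)=1$.*

*(b) If $\sigma$ is tight for $i$, then $\mathrm{Sat}_i(\nu_\eta)\ge v_i(x(\eta))$.*

*Proof.* (a) Almost surely, infinitely many $j$-slots close. The replay holds $j$ forever, so each of them is closed by a claim. Each such claim requires a transition of $\Gamma_j$.

(b) By (T1), $v_i(x_t)$ is a bounded martingale under $\nu_\eta$. It converges almost surely to a limit with expectation $v_i(x(\eta))$. By (T2), it equals the flag at each of the infinitely many closings of $i$-slots. The limit is therefore 0 or 1. When it is 1, all but finitely many of these closings are claims, so $\Gamma_i$ is visited infinitely often. ∎

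**Lemma 3.** *Let $\sigma$ be terminating and tight for $1,\dots,i-1$. Then $\mathrm{Pay}_i(\sigma)\le v_i(x_0)$. If equality holds, then $\sigma$ is tight for $i$.*

*Proof.* We first show that every closing of an $i$-slot that has positive probability, with flag $c$ and state $y$, satisfies
$$c\le v_i(y).\tag{1}$$
Only $c=1$ needs an argument. After this claim, the tracker continues and holds $i$ with positive probability. Let $\eta$ be the resulting $\sigma$-history. Lemma 2 gives $\mathrm{Sat}_i(\nu_\eta)=1$ and $\mathrm{Sat}_l(\nu_\eta)\ge v_l(y)$ for all $l<i$. Since $\mathrm{Sat}(\nu_\eta)\le v(y)$, the first $i-1$ coordinates of these vectors agree, and $v_i(y)=1$. This proves (1).

Every action played by $\sigma$ preserves $v_1,\dots,v_{i-1}$ in expectation. By Lemma 1(a), its *loss*
$$v_i(x)-\sum_{x'}P(x'\mid x,a)\,v_i(x')$$
is non-negative. Thus $v_i(x_t)$ is a bounded supermartingale in the non-stopping process.

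In that process, number the $i$-slots by $r=0,1,\dots$. Let $c_r$ and $y_r$ be the flag and state at the closing of slot $r$. The stopping decisions can be drawn independently in advance. The first stop falls on this closing with probability $(1-\zeta)\zeta^{rk+i-1}$. Hence
$$\mathrm{Pay}_i(\sigma)=\sum_{r\ge0}(1-\zeta^k)\zeta^{rk}\,\mathbb E[c_r].\tag{2}$$
The coefficients are positive and sum to 1. By (1) and optional stopping,
$$\mathbb E[c_r]\le\mathbb E[v_i(y_r)]\le v_i(x_0).\tag{3}$$
This proves the bound.

If $\mathrm{Pay}_i(\sigma)=v_i(x_0)$, then both inequalities in (3) are equalities for every $r$. The first equality, together with (1), gives (T2).

The difference $v_i(x_0)-\mathbb E[v_i(y_r)]$ is the expected sum of the losses up to the closing of slot $r$, so this sum is zero. Every $\sigma$-history has positive probability in the non-stopping process and precedes this closing for large $r$. All losses therefore vanish, which is (T1). ∎

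**Theorem 1.** *Let $\mathcal M$ be a finite MDP, let $\mathcal A_1,\dots,\mathcal A_k$ be GFM Büchi automata, and let $\zeta\in(0,1)$ be arbitrary. Then:*

1. *The optimal payoff in $\mathcal R$ is exactly $(1,p^*)$.*
2. *For every optimal strategy $\sigma$ of $\mathcal R$, the replay from the initial state is lexicographically optimal for $\mathcal M$.*
3. *If $\sigma$ is positional, this controller is pure and stores only the automata states and the pointer.*

*Proof.* Play the strategy $\pi$ of Lemma 1(b), always waiting, until it halts in some state $y$. Then stay in the MEC of $y$, if there is one. Close each $i$-slot by a claim if $i\in J(y)$ and by a pass otherwise. The required accepting transitions are reached almost surely. The held index stays in $J(y)\cup\{0\}$, so the passes are available. This strategy terminates, and by (2) its payoff is $(1,v(x_0))$.

Now let $\sigma$ satisfy $\mathrm{Pay}(\sigma)\ge(1,v(x_0))$. Level 0 is the probability of stopping, so $\sigma$ terminates. Apply Lemma 3 for $i=1,\dots,k$ in turn. Each application shows that $\mathrm{Pay}_i(\sigma)=v_i(x_0)$ and that $\sigma$ is tight for $i$. With Lemma 1(c), this proves the first statement.

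By Lemma 2(b), the replay satisfies each objective $i$ with probability at least $p_i^*$, so it is optimal. It keeps the held index 0 throughout, which gives the last statement. ∎

The states with $j\ne0$ are thus needed only during learning. A convenient choice is $\zeta=k/(k+1)$. It gives $\zeta^k\ge1/\mathrm e$ and $\kappa_i\ge1/(\mathrm e(k+1))$, so all payoff entries are $O(k)$.

### 3.5 From Lexicographic Reachability to Weighted Reachability

We obtain the conclusion of [1, Theorem 4] with a quadratic tracker and without its condition on $\zeta$.

**Theorem 2.** *Under the assumptions of Theorem 1, replace each payoff $y$ by the scalar $\sum_{i=0}^kF^{k-i}y_i$. There is an $F_0$, depending on $\mathcal R$, such that for all $F\ge F_0$ the replay of every optimal positional strategy is lexicographically optimal for $\mathcal M$.*

*Proof.* Some positional strategy has vector payoff $(1,p^*)$. There are finitely many positional strategies. For large $F$, each one with a smaller vector payoff therefore also has a smaller scalar payoff. Apply Theorem 1. ∎

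By Theorem 4 below, no scalar tracker is correct for all MDPs, so some dependence on the MDP is unavoidable here.

### 3.6 Wrapping Up Lexicographic Reachability

The weights can be avoided by learning one level at a time, as in [10, 11, 12]. Define scalar payoffs $r_0,\dots,r_k$, all paid on stopping. The payoff $r_0$ is 1. For $i\ge1$, the payoff $r_i$ is 2 if the stopping move is a claim of $i$, and 1 otherwise. Its expectation is $\mathrm{Pay}_0+\kappa_i\mathrm{Pay}_i$, so the lexicographic order on strategies is unchanged.

Fix $\theta\in(0,1)$ and the discount factor $\gamma=1-\theta^2$. For $i=0,\dots,k$, do the following.

1. Run Q-learning for $r_i$ with the remaining actions.
2. In each state, remove the actions whose estimate is more than $\theta$ below the largest one.

Return a positional strategy that is greedy for the last table.

To state the guarantee, consider the exact undiscounted version of this procedure. Let $G$ be the set of reachable states of $\mathcal R$, other than $T$, from which termination is possible almost surely. It contains the initial state. Let $B_{-1}$ contain all actions. For $z\in G$, let $V_i(z)$ and $Q_i(z,a)$ be the optimal values for $r_i$ using only $B_{i-1}$, and let $B_i(z)$ be the set of maximising actions. Actions in $B_0$ keep the run in $G\cup\{T\}$.

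For each $i$, some positional strategy uses only $B_i$ and terminates from all of $G$. For $i=0$, take one that is optimal everywhere. For $i\ge1$, induction gives $V_i\ge1$ on $G$. A positional strategy that attains $V_i$ everywhere then uses only $B_i$ and can reach $T$ from every state of $G$, so it terminates.

Fix any such strategy $\sigma^*$ for $i=k$. Let $H$ be one plus its largest expected stopping time from a state in $G$. Let $\Delta$ be the smallest positive gap $V_i(z)-Q_i(z,a)$ over $0\le i\le k$, $z\in G$, and $a\in B_{i-1}(z)$. If there is no positive gap, let $\Delta=1$.

**Theorem 3.** *Suppose that $\theta<\Delta/2$ and $\theta\le1/(3H)$, and that each learned table is within $\theta^2/4$ of the optimal discounted table for its level. Then the returned strategy is optimal in $\mathcal R$.*

*Proof.* Assume inductively that the actions remaining on $G$ are those of $B_{i-1}$. Discounted values are at most the undiscounted ones. Playing $a\in B_i(z)$ and then $\sigma^*$ earns $V_i(z)$ without discounting. Discounting reduces this by at most $2\theta^2H$, because payoffs are at most 2 and $\gamma^t\ge1-\theta^2t$.

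Put $b=2\theta^2H+\theta^2/2$, so that $b\le\theta$. The estimate of each action in $B_i(z)$ is within $b$ of the largest estimate. Every other estimate is at least $\Delta-b>\theta$ below the largest. Exactly $B_i(z)$ therefore remains, and the returned strategy uses only $B_k$ on $G$.

A greedy action loses at most $\theta^2/2$ in discounted value. Summing these losses, the returned strategy has discounted value at least
$$1-2\theta^2H-\frac{\theta^2/2}{1-\gamma}\ \ge\ 1-\frac29-\frac12>0$$
from every state of $G$. Hence it terminates. Since its actions preserve every $V_i$ in expectation, it earns $V_i$ at every level.

No strategy does better. By induction on $i$, a strategy that earns $V_0,\dots,V_{i-1}$ almost surely uses only $B_{i-1}$, and so it earns at most $V_i$ at level $i$. ∎

Discounted Q-learning converges almost surely when every state-action pair is updated infinitely often with the usual step sizes [18]. The required accuracy is then eventually reached at each level. The quantities $\Delta$ and $H$ depend on the MDP.

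## 4 Lower Bounds on Trackers

The lower bounds already hold for a simple family of objectives. The alphabet is $\{0,\dots,k\}$, and objective $i$ asks for the letter $i$ to occur infinitely often. Each objective has a deterministic automaton with one state. For an MDP $N$, let $v(N)$ be its optimal probability vector.

Call a tracker *universal* if the following holds for every finite MDP $N$ over this alphabet: every optimal positional strategy of the composition begins with an action of $N$ that also begins some lexicographically optimal strategy of $N$. This asks only for the first decision to be correct. By Theorem 1, our tracker is universal.

Fix a universal tracker. Let $V_N(u)$ be its optimal payoff on $N$ when it starts in $u$, and let $\mathrm{val}(N)=V_N(u_0)$. For $J\subseteq[k]$, let $M_J$ be the MDP with one state and one looping action for each letter of $J\cup\{0\}$. Thus $v(M_J)=\mathbf 1_J$.

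### 4.1 Comparing Lotteries

**Lemma 4.** *Let $N_1,\dots,N_r$ be MDPs, and let $a_1,\dots,a_r$ be real numbers with sum zero. If $\sum_l a_l\,v(N_l)>0$, then $\sum_l a_l\,\mathrm{val}(N_l)>0$.*

*Proof.* Write $(a_l)$ as a positive multiple of $\lambda-\lambda'$, where $\lambda$ and $\lambda'$ are probability vectors. Add a new initial state to the disjoint union of the $N_l$. An action in this state names one of $\lambda,\lambda'$ and an initial action of each $N_l$. It draws $l$ from the named distribution and executes the named action of $N_l$, with its labels.

The best probability vector through $\lambda$ is $\sum_l\lambda_l v(N_l)$. The best payoff through $\lambda$ is $\sum_l\lambda_l\mathrm{val}(N_l)$, since the tracker move may depend on the successor. The same holds for $\lambda'$.

No optimal strategy of the new MDP begins with $\lambda'$. If the conclusion failed, some optimal positional strategy of the composition would do so, contradicting universality. ∎

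By Lemma 4, the vector $g_j=\mathrm{val}(M_{\{j\}})-\mathrm{val}(M_\emptyset)$ is positive. Let $\ell_j$ be its first non-zero level, and let $m_j>0$ be its entry at that level.

**Lemma 5.** *Suppose that $v(N)$ and $v(N')$ agree in all coordinates before $j$. Then $\mathrm{val}(N)-\mathrm{val}(N')$ vanishes before level $\ell_j$ and equals $m_j\,(v_j(N)-v_j(N'))$ at that level. In particular, $\ell_1<\dots<\ell_k$.*

*Proof.* Let $\delta=v_j(N)-v_j(N')$. For every $\varepsilon>0$, the vector $v(N)-v(N')$ lies strictly between $(\delta-\varepsilon)\mathbf 1_{\{j\}}$ and $(\delta+\varepsilon)\mathbf 1_{\{j\}}$. Lemma 4 gives
$$(\delta-\varepsilon)g_j<\mathrm{val}(N)-\mathrm{val}(N')<(\delta+\varepsilon)g_j .$$
This proves the first statement. Applied to $M_{\{j+1\}}$ and $M_\emptyset$, it shows that $g_{j+1}$ vanishes up to and including level $\ell_j$. ∎

### 4.2 States and Levels

**Theorem 4.** *Every universal tracker has at least $k+1$ levels and at least $1+\lfloor(k+1)^2/4\rfloor$ states.*

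*Proof.* Fix $0\le h<k$, with $[0]=\emptyset$. For $h<j\le k$, put
$$K_j=M_{[h]\cup\{j\}},\qquad L_j=M_{[h]\cup\{j+1,\dots,k\}},\qquad D_j(u)=V_{K_j}(u)-V_{L_j}(u).$$
Let $\sigma_j$ be a positional strategy on $K_j$ that is optimal from every tracker state. Call a tracker state $u$ *$j$-critical* if $\sigma_j$ reaches it from $u_0$ with positive probability and the truncation of $D_j(u)$ to the levels before $\ell_j$ is positive.

*Claim 1. For each $i\in[h]\cup\{j\}$, the strategy $\sigma_j$ plays the letter $i$ in some $j$-critical state.*

Let $N_t$ behave like $K_j$, except that a counter allows the letter $i$ to be played at most $t$ times. In addition, the controller may at any time play a letter of $L_j$ and move permanently to $L_j$. A run that never does so misses objective $i$, and its vector of satisfied objectives is at most $v(L_j)$. Hence $v(N_t)=v(L_j)$.

On $N_t$, follow $\sigma_j$ until it is about to play $i$ for the $(t+1)$-st time, and then play optimally in $L_j$. Let $q_t(u)$ be the probability that this switch occurs in tracker state $u$. This strategy earns $\mathrm{val}(K_j)-\sum_uq_t(u)D_j(u)$. Therefore
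$$\sum_uq_t(u)D_j(u)\ \ge\ \mathrm{val}(K_j)-\mathrm{val}(N_t).\tag{4}$$
By Lemma 5, the right side vanishes before level $\ell_j$ and equals $m_j$ at that level.

Suppose the claim fails for $i$. Then each summand on the left of (4), truncated to the levels before $\ell_j$, is at most zero. By (4), all these truncations vanish, and the left side is at least $m_j$ at level $\ell_j$. The entries of $V_{L_j}(u)$ are non-negative, so
$$\sum_uq_t(u)\,V_{K_j}(u)_{\ell_j}\ge m_j\qquad\text{for every }t.$$
This sum is at most the expected payoff at level $\ell_j$ that $\sigma_j$ collects after its first $t$ steps. That expectation tends to zero by dominated convergence. This contradiction proves Claim 1.

*Claim 2. If $j<j'$, then $\sigma_{j'}$ reaches no $j$-critical state.*

Suppose that $\sigma_{j'}$ is in a $j$-critical state $u$ after $s$ steps with probability $q>0$. Let $N$ allow arbitrary letters for $s$ steps. In the next step, the controller plays a letter of $K_j$ or of $L_j$ and moves permanently to that MDP. Then $v(N)=v(K_j)$.

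On $N$, follow $\sigma_{j'}$ for $s$ steps. If the tracker is in $u$, switch to $\sigma_j$ in $K_j$. Otherwise continue with $\sigma_{j'}$ in $L_j$, which has all letters of $K_{j'}$. The same inclusion gives $V_{K_{j'}}(u)\le V_{L_j}(u)$. Hence
$$\mathrm{val}(N)-\mathrm{val}(K_{j'})\ \ge\ q\,\bigl(V_{K_j}(u)-V_{K_{j'}}(u)\bigr)\ \ge\ q\,D_j(u).$$
The vectors $v(N)$ and $v(K_{j'})$ agree before coordinate $j$. By Lemma 5, the left side vanishes before level $\ell_j$. This contradicts the criticality of $u$ and proves Claim 2.

A positional strategy plays one letter in each state. By Claim 1, there are therefore at least $h+1$ states that are $j$-critical. By Claim 2, these sets are disjoint for the $k-h$ values of $j$. By Lemma 5, none of them contains $u_0$. The tracker thus has at least $1+(h+1)(k-h)$ states, and $h=\lfloor k/2\rfloor$ gives the stated bound.

Finally, Claim 1 with $h=0$ and $j=1$ gives a 1-critical state, so some level precedes $\ell_1$. Together with $\ell_1<\dots<\ell_k$, this gives $k+1$ levels. ∎

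### 4.3 Coin-Free Trackers

The random choice of the held index saves an exponential factor.

**Theorem 5.** *The minimum number of states of a coin-free universal tracker, with any number of levels, is $1+k2^{k-1}$.*

*Proof. Upper bound.* Use an initial state $\bot$ and the states $(J,i)$ with $i\in J\subseteq[k]$. These are $1+k2^{k-1}$ states. In $\bot$, the learner may wait, stop with payoff $(1,\mathbf 1_\emptyset)$, or declare a non-empty set $J$ and move to $(J,\min J)$. In $(J,i)$, the tracker waits for $\Gamma_i$ and then advances $i$ cyclically through $J$. Each completed cycle stops the run with probability $1/2$ and payoff $(1,\mathbf 1_J)$.

A terminating strategy earns $(1,\mathbb E[\mathbf 1_J])$, where $J$ is the declared set. Replay it with the random stops suppressed, continuing arbitrarily if it stops in $\bot$. As in Section 3.4, every cycle is completed almost surely, so the replay satisfies all declared objectives almost surely. The payoff is therefore at most $(1,p^*)$, and equality makes the replay optimal.

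Equality is attained by following the strategy of Lemma 1(b) to its halting state $y$. One then declares $J(y)$ and tours the MEC of $y$, or stops if $J(y)=\emptyset$. Hence this tracker is universal.

*Lower bound.* Fix a coin-free universal tracker, and abbreviate $V_{M_J}$ to $V_J$. For a finite path $\alpha$ of letters and moves, let $R_\alpha$ be the expected payoff collected along it, and let $\rho_\alpha$ be the probability of not stopping along it. Let $\alpha N$ be the MDP that emits the letters of $\alpha$ and then behaves like $N$. If $\alpha$ leads from $u_0$ to $u$, then
$$\mathrm{val}(\alpha N)\ge R_\alpha+\rho_\alpha V_N(u).\tag{5}$$

For $J\ne\emptyset$, take a positional strategy on $M_J$ that is optimal everywhere. Follow its path from $u_0$ for as long as there is a successor state.

If nothing were paid after some finite initial segment $\alpha$, then $\mathrm{val}(\alpha M_\emptyset)\ge R_\alpha=\mathrm{val}(M_J)$, contradicting Lemma 4. The path is therefore infinite, and it ends in a simple cycle $\beta_J$ with $\rho_{\beta_J}<1$. All its finite segments have $\rho>0$.

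The cycle contains every letter $i\in J$. Otherwise, for the segment $\alpha$ leading to the cycle, the whole path could be played in $\alpha M_{J\setminus\{i\}}$, again contradicting Lemma 4. So $\beta_J$ has at least $|J|$ states.

It remains to show that these cycles are pairwise disjoint and avoid $u_0$. Suppose that $u$ lies on $\beta_K$ and that one of the following holds:

- $u$ lies on $\beta_J$ for some non-empty $J$ with $\mathbf 1_J<\mathbf 1_K$;
- $u=u_0$, in which case we set $J=\emptyset$.

Let $\alpha$ and $\alpha'$ be initial segments of the optimal paths for $J$ and $K$ that lead to $u$. In the second case, take both to be empty. Let $\beta$ be the cycle $\beta_K$ read from $u$, and put $D=V_K(u)-V_J(u)$.

Since $R_\beta+\rho_\beta V_K(u)=V_K(u)$, we have $R_\beta+\rho_\beta V_J(u)=V_J(u)+(1-\rho_\beta)D$. With $a=\rho_{\alpha'}>0$ and $b=\rho_\alpha(1-\rho_\beta)>0$, inequality (5) gives
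$$\mathrm{val}(\alpha\beta M_J)\ge\mathrm{val}(M_J)+bD,\qquad \mathrm{val}(\alpha'M_J)\ge\mathrm{val}(M_K)-aD.$$
Eliminating $D$ yields
$$a\bigl(\mathrm{val}(M_J)-\mathrm{val}(\alpha\beta M_J)\bigr)+b\bigl(\mathrm{val}(M_K)-\mathrm{val}(\alpha'M_J)\bigr)\le0.$$
The same combination of optimal probability vectors is $b(\mathbf 1_K-\mathbf 1_J)>0$. This contradicts Lemma 4.

The tracker therefore has at least $1+\sum_{J\subseteq[k]}|J|=1+k2^{k-1}$ states. ∎

Since $2^k-1<1+k2^{k-1}$, no choice of stopping probabilities and non-negative vector payoffs makes the tracker of [1] universal.

## 5 Case Study

We compare the two reductions analytically; we report no experiments. Let $k\ge2$ and $0<\delta\le1/8$. Labels are subsets of $[k]$, and objective $i$ asks for infinitely many labels that contain $i$.

The initial state has actions $a_*,a_1,\dots,a_k$. Each leads to four absorbing states of its own, with probabilities $\frac14,\frac14,\frac14-\delta,\frac14+\delta$. Label the loops of these states so that the probability vectors are as follows.

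- Action $a_*$ gives $1/2$ in every coordinate.
- For $i<k$, action $a_i$ gives $1/2-\delta$ in coordinate $i$, gives 1 in coordinate $i+1$, and gives $1/2$ elsewhere.
- Action $a_k$ gives 0 in coordinate $k$ and $1/2$ elsewhere.

The initial transitions have label $\{1\}$ under $a_k$ and label $\emptyset$ otherwise. The only optimal action is $a_*$.

**The Reduction of Hahn et al.** Let $f_1,\dots,f_k$ be any positive weights. Relative to $a_*$, action $a_i$ gains $f_{i+1}/2-\delta f_i$ for $i<k$. Under $a_k$, the learner can store the initial occurrence of objective 1 and cash it in one step later. Relative to $a_*$, this gains $(1-\zeta)f_1/2-f_k/2$.

Correctness requires all these gains to be negative. For every choice of weights, it therefore requires
$$\frac1{1-\zeta}>\frac{f_1}{f_k}>\Bigl(\frac1{2\delta}\Bigr)^{k-1}.$$

**The New Reduction.** Take $\zeta=k/(k+1)$. In an absorbing state of $\mathcal M$ from which termination is possible almost surely, claiming whenever possible and passing otherwise maximises all levels. The positive gaps of Section 3.6 arise from three kinds of error.

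- Claiming objective 1 on entering a state whose loop lacks it loses at least $(1-\zeta)\zeta^{2k}/8$ at level 0. With at least this probability, objective 1 is held until the pointer returns to it, or the learner waits forever before then.
- Passing objective $i$ on entering a state whose loop has it loses at least $(1-\zeta)/8$ at level $i$.
- Choosing $a_i$ loses at least $\delta\kappa_i$ at level $i$. The action is then removed before its gain at level $i+1$ is considered.

Hence $\Delta\ge\delta/(\mathrm e^2(k+1))$. A strategy that never waits after the first step gives $H\le k+3$. Theorem 3 therefore applies with $\theta=\delta/(15(k+1))$. The rewards are at most 2, and the discount horizon is
$$\frac1{1-\gamma}=\frac{225(k+1)^2}{\delta^2}.$$

## 6 Conclusion

On finite MDPs, $k$ lexicographic ω-regular objectives given as GFM automata reduce exactly to lexicographic reachability, with no parameter that depends on the MDP. The tracker stores a pointer and one randomly chosen past claim. Within the tracker model, its $k+1$ levels are optimal and its $k(k+1)$ states are optimal within a factor of four. Without the random choice, the optimal size is $1+k2^{k-1}$.

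Scalarising or discounting the resulting problem still requires a parameter that depends on the MDP. The leading constant in the quadratic bound remains open.
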